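\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ev}{ev}

\title{Fast Iterations and Solvability by Square Roots\\ for Regular Rational Matrix Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Zolotarev iterations compute a matrix square root to accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ matrix operations in every dimension. We ask which other matrix equations can be solved at this speed. We consider systems of rational matrix equations whose right-hand sides are independent data, near a scalar solution with nonsingular linearization. If the constants in the system are algebraic numbers, we prove that a dimension-independent cost of $o(\log(1/\varepsilon))$ linear combinations, products, inverses and adjoints is possible if and only if the solution has a finite formula built from rational operations and square roots of block matrices. The cost is then $\Theta(\log\log(1/\varepsilon))$, unless the solution is rational. Otherwise it is $\Theta(\log(1/\varepsilon))$. For arbitrary complex constants, a finite formula involving any analytic matrix functions can be replaced by one involving only square roots. As applications, we classify the word equations $w(X,A)=B$ that have such a formula, which proves a conjecture of Hillar, Levine and Rhea, and we show that the Bures--Wasserstein barycenter of three or more matrices has none.
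\end{abstract}

\section{Introduction}

The equation $X^2=A$ can be solved very quickly using nothing but arithmetic with $n\times n$ matrices. If $A$ has no eigenvalues in $(-\infty,0]$, then the iteration
\begin{equation}\label{newton}
X_{k+1}=\tfrac12\left(\mu_kX_k+\mu_k^{-1}X_k^{-1}A\right),\qquad X_0=I,
\end{equation}
converges quadratically to $A^{1/2}$ for suitable scalars $\mu_k$. Gawlik~\cite{gawlik}, building on Nakatsukasa and Freund~\cite{nf}, placed~\eqref{newton} in a family of \emph{Zolotarev iterations}, which generate best rational approximants of the square root by composition. His error bounds are independent of $n$, and they show that accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ matrix operations. He suggested that other matrix problems might admit similar iterations, and this was later carried out for the $p$th root~\cite{gawlikp,gn}. How far can such a program go?

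For scalars there is no obstacle, since Newton's method applies to every algebraic function~\cite{kt}. For matrices, a Newton step is a linear system in $n^2$ unknowns, and it collapses to~\eqref{newton} because the iterates commute with $A$. Some equations with noncommuting coefficients, notably the Sylvester and Riccati equations, do have fast iterations~\cite{poloni}. These equations are square root problems in disguise: their solutions can be read off from $\operatorname{sign}(H)=H(H^2)^{-1/2}$ for a block matrix $H$~\cite{roberts,higham}. The same is true of the $p$th root~\cite{bhm}. No such reduction is apparent for equations like
\[
AX+XA+NXN=C\qquad\text{or}\qquad X^2AX=B,
\]
and one may wonder whether they have fast iterations of some other kind.

We show that, for a broad class of equations, reduction to square roots is the only mechanism. The class consists of rational systems whose right-hand sides are independent data, considered near a scalar solution with nonsingular linearization. Suppose that the constants in such a system are algebraic, and that some method based on matrix arithmetic converges faster than linearly, uniformly in the dimension. Then the solution has an \emph{exact finite formula} in square roots of block matrices. A fixed number of Zolotarev iterations therefore solves the system, at a cost that is optimal up to a constant factor if the solution is not rational. The same proof shows that exponentials, logarithms and other analytic matrix functions yield no further closed forms. It also gives a test for unsolvability that involves only scalar rational functions.

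Our results belong to the tradition of the Abel--Ruffini theorem and of Doyle and McMullen's classification of the polynomials that are solvable by iteration~\cite{dm}, although the notions and methods differ. The closest earlier work on noncommutative solvability that we know is by Hillar, Levine and Rhea~\cite{hlr}. They exhibited infinite families of word equations that are not solvable by radicals and conjectured a complete classification. We prove their conjecture, for a much more permissive notion of formula.

The invariant behind the proofs is the rank of a Hankel matrix. It is classical that this rank is finite exactly for rational series~\cite{br}. Nisan~\cite{nisan} used such ranks to prove lower bounds for noncommutative computation, and Hrube\v{s} and Wigderson~\cite{hw} studied the model with inverses. Our lower bound is a numerical version of the rank method, phrased in terms of low-rank updates as in~\cite{bks}. We also borrow techniques from Cohn's theory of free ideal rings~\cite{cohn}. The main new step goes in the opposite direction: it turns slow growth of the Hankel rank into a formula.

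Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves the two general theorems. Section~\ref{sec:practical} derives the scalar test and discusses data far from the base point. Section~\ref{sec:examples} treats the applications.

\section{Statement of Results}\label{sec:results}

\paragraph{Regular equations}
Let $\cR=\C\langle\!\langle x_1,\dots,x_g\rangle\!\rangle$ be the algebra of formal power series in noncommuting variables. We write $r[w]$ for the coefficient of the word $w$ in $r$, $r(0)$ for the constant term, and $\m$ for the ideal of series with $r(0)=0$. A series is \emph{rational} if it is obtained from constants and variables by sums, products, and inverses of series with nonzero constant term.

Let $\Phi=(\Phi_1,\dots,\Phi_g)$ and $\Psi$ be rational expressions in $g$ noncommuting variables, all defined at the origin. Suppose that $\Phi(0)=0$ and that the linear part of $\Phi$ is invertible. Then
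\begin{equation}\label{regular}
\Phi(z)=x,\qquad f=\Psi(z)
\end{equation}
determines unique series $z_1,\dots,z_g\in\m$ and $f\in\cR$. We call~\eqref{regular} a \emph{regular equation} and $f$ its \emph{solution}. There is a $\rho>0$ such that $f(A)$ converges for all tuples $A=(A_1,\dots,A_g)$ of $n\times n$ matrices with $\|A_i\|_2\le\rho$, for every $n$.

This covers every square rational system $F(A,X)=C$ with coefficient matrices $A$, unknowns $X$ and right-hand sides $C$, near a scalar solution at which $\partial F/\partial X$ is nonsingular. After shifting that solution to the origin, one takes $z=(A,X)$ and $x=(A,C)$. The requirement that $C$ be an independent datum is used in the proofs.

\paragraph{Solvability by square roots}
If $M$ is a square matrix over $\cR$ and $\varphi$ is holomorphic near the spectrum of $M(0)$, then Cauchy's integral defines $\varphi(M)$. When matrices are substituted for the variables, this is the usual function of a block matrix.

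Let $\cS$ be the smallest unital subalgebra of $\cR$ with the following properties. It contains the variables, it contains $r^{-1}$ whenever $r\in\cS$ and $r(0)\ne0$, and it contains the entries of $M^{1/2}$ whenever $M$ is a square matrix over $\cS$ and $M(0)$ has no eigenvalues in $(-\infty,0]$. We say that $f$ is \emph{solvable by square roots} if $f\in\cS$. We say that $f$ has a \emph{closed form} if it lies in the larger algebra obtained by allowing every $\varphi(M)$ in place of $M^{1/2}$. In both cases, one finite formula serves for all dimensions.

Define the \emph{Hankel rank} of a series $r$ by
\[
h_r(k)=\max_{1\le i\le g}\ \rank\big(r[u\,x_i\,v]\big)_{|u|,|v|\le k},
\]
where $u$ and $v$ run over the words of length at most $k$.

\begin{theorem}\label{thm:solvable}
Let $f$ be the solution of a regular equation. The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ is solvable by square roots.
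\item[(ii)] $f$ has a closed form.
\item[(iii)] $h_f(k)$ is bounded by a polynomial in $k$.
\item[(iv)] There is no $c>0$ such that $h_f(k)\ge e^{ck}$ for all large $k$.
\end{enumerate}
\end{theorem}

\paragraph{The cost of iteration}
A \emph{program of length $s$} starts from the identity and the data $A_1,\dots,A_g$. It performs $s$ operations of the forms
\[
\lambda P+\mu Q\quad(\lambda,\mu\in\C),\qquad PQ,\qquad P^{-1},\qquad P^*,
\]
where $P$ and $Q$ are matrices already available. Let $T(\varepsilon)$ be the least $s$ such that, for every $n$ and all $n\times n$ data with $\|A_i\|_2\le\rho$, some program of length at most $s$ produces a matrix within $\varepsilon$ of $f(A)$ in the 2-norm.

The program may depend on the data in any way. Thus the model allows scaling by norms or determinants, eigenvalue estimates, Krylov coefficients and branching, all free of charge.

\begin{theorem}\label{thm:cost}
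Let $f$ be the solution of a regular equation whose constants are algebraic numbers. For each sufficiently small $\rho>0$, as $\varepsilon\to0$,
\[
T(\varepsilon)=
\begin{cases}
O(1) & \text{if $f$ is rational},\\
\Theta(\log\log(1/\varepsilon)) & \text{if $f\in\cS$ and $f$ is not rational},\\
\Theta(\log(1/\varepsilon)) & \text{if $f\notin\cS$}.
\end{cases}
\]
The upper bounds are attained by programs that depend only on $\varepsilon$ and the equation. The lower bounds hold already for real symmetric data of dimension $\varepsilon^{-O(1)}$.
\end{theorem}

An iteration with a bounded number of operations per step that converges superlinearly, uniformly over these data, gives $T(\varepsilon)=o(\log(1/\varepsilon))$. Under the hypotheses of Theorem~\ref{thm:cost}, such an iteration can exist only if $f$ is solvable by square roots.

\paragraph{Two classical families of equations}
Let $w$ be a word in the letters $X$ and $A$ that contains $X$. Following~\cite{hlr}, call $w$ \emph{totally decomposable} if it is obtained from $X$ by repeated use of the operations
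\[
u\mapsto Au,\qquad u\mapsto uA,\qquad u\mapsto (uA^c)^m u\quad(c\ge0,\ m\ge1).
\]
The equation $w(X,A)=B$ is \emph{solvable by radicals} if some expression built from $A$ and $B$ by products and rational powers solves it in every uniquely divisible group.

\begin{theorem}\label{thm:word}
For the equation $w(X,A)=B$ and its solution near $X=A=B=I$, the following are equivalent: $w$ is totally decomposable; the equation is solvable by radicals; the solution has a closed form; $T(\varepsilon)=o(\log(1/\varepsilon))$.
\end{theorem}

The equivalence of the first two conditions is the open part of~\cite[Conjecture~1.4]{hlr}. We know of no earlier proof.

The \emph{Bures--Wasserstein barycenter} of positive definite matrices $A_1,\dots,A_m$, with positive weights $\omega_i$ summing to one, is the positive definite solution of
\begin{equation}\label{bw}
X=\sum_{i=1}^m\omega_i\,(X^{1/2}A_iX^{1/2})^{1/2};
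\end{equation}
see~\cite{ac,bjl}. For $m=2$ it has a formula in square roots~\cite{bjl}.

\begin{theorem}\label{thm:bw}
For $m\ge3$ and any positive weights, the barycenter has no closed form near $A_1=\dots=A_m=I$. If the weights are algebraic, then $T(\varepsilon)=\Theta(\log(1/\varepsilon))$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We will express the derivative of $f$ through a finitely generated algebra of matrices. If this algebra grows slowly, each of its diagonal blocks is essentially generated by one matrix. We then eliminate the blocks one at a time, each by a quadratic matrix equation. Below, $C$ denotes constants that do not depend on $k$, $n$ or $\varepsilon$.

\subsection{Background}

\paragraph{Quotients}
The left and right quotients $\partial_i$ and $\partial_i'$ are defined by
\[
r=r(0)+\sum_i x_i\,\partial_ir=r(0)+\sum_i(\partial_i'r)\,x_i .
\]
They act entrywise on matrices, and
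\begin{equation}\label{leibniz}
\partial_i(rs)=(\partial_ir)s+r(0)\,\partial_is .
\end{equation}
Call a unital subalgebra $\cB\subseteq\cR$ \emph{admissible} if it contains the variables and is closed under both kinds of quotient and under inversion of series with nonzero constant term. By Gaussian elimination, a square matrix over $\cB$ with invertible constant term is invertible over $\cB$. This uses only closure under inversion.

The rational series and $\cS$ are admissible, by induction on their construction. For inverses, $\partial_i(r^{-1})=-r(0)^{-1}(\partial_ir)r^{-1}$. For $Y=M^{1/2}$, we have $(\partial_iY)Y+Y(0)\partial_iY=\partial_iM$. This is a linear system over $\cS$ for the entries of $\partial_iY$. Its constant term is the Sylvester operator of $Y(0)$, which is invertible because the spectrum of $Y(0)$ lies in the open right half-plane. Right quotients are treated symmetrically.

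\paragraph{Rational series}
We use two standard facts~\cite[Chapter~1]{br}. First, a series is rational if and only if it lies in a finite-dimensional space stable under left quotients. The second is the Kleene--Sch\"utzenberger theorem. Let $K$ be any ring, commuting with the variables. Suppose that a series over $K$ is built from polynomials by ring operations and by inversion of matrices with invertible constant coefficient. Then there are a row $\lambda$, square matrices $\mu_j$ and a column $\gamma$ over $K$ such that its coefficient at the word with letters $j_1,\dots,j_k$ is $\lambda\mu_{j_1}\cdots\mu_{j_k}\gamma$.

\paragraph{Kernels}
A \emph{summand} of the right module $\cB^d$ is a submodule spanned by the first few columns of a matrix in $GL_d(\cB)$. The next lemma is a standard part of Cohn's theory~\cite{cohn}. Its mirror image holds for rows.

\begin{lemma}\label{lem:kernel}
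Let $\cB$ be admissible, and let $P$ be a matrix over $\cR$ with $d$ columns and any number of rows. Then $\cN=\{v\in\cB^d:Pv=0\}$ is a summand, and it is already the kernel of finitely many rows of $P$.
\end{lemma}

\begin{proof}
Choose $v_1,\dots,v_\kappa\in\cN$ whose constant terms form a basis of $\{v(0):v\in\cN\}$, and complete them by constant columns to an invertible matrix. In this basis $\cN=\cB^\kappa\oplus\cN'$, and every $v\in\cN'$ has $v(0)=0$. From $0=Pv=\sum_i(P\partial_i'v)x_i$ we get $\partial_i'v\in\cN'$. Hence the entries of $\cN'$ lie in every power of $\m$, so $\cN'=0$. This argument also shows that nested kernels with the same $\kappa$ coincide, which gives the last assertion.
\end{proof}

In particular, if $P$ is over $\cB$, then its column module is generated by $d-\kappa$ elements, so $P$ factors through $\cB^{d-\kappa}$. The \emph{inner rank} of $P$ is the least $\nu$ such that $P$ factors through $\cB^\nu$. A square matrix is \emph{full} if its inner rank equals its size. Thus a full matrix annihilates no nonzero row or column over $\cB$.

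\paragraph{Algebras of linear growth}
Recall that an algebra $\cA$ is \emph{prime} if $a\cA a'=0$ implies $a=0$ or $a'=0$. A theorem of Small and Warfield~\cite{sw,ssw} states that a finitely generated prime algebra of Gelfand--Kirillov dimension one is a finite module over its center. By the Artin--Tate lemma and Noether normalization, it is then a finite module over $\C[V]$ for some central element $V$.

\subsection{Proofs}

Fix a regular equation. The series $z_1,\dots,z_g$ form a second set of free generators of $\cR$. Let $\cQ\subseteq\cR$ be the algebra of series that are rational \emph{in the variables $z$}, and let $\tilde\partial_j$ be the left quotient by $z_j$. Then $f$ and the $x_i$ lie in $\cQ$, and Lemma~\ref{lem:kernel} applies to $\cQ$. Moreover, $\tilde\partial_jr=\sum_i(\tilde\partial_jx_i)\,\partial_ir$, and the matrix $(\tilde\partial_jx_i)$ is invertible over $\cQ$. Therefore
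\begin{equation}\label{Qstable}
\partial_i\cQ\subseteq\cQ .
\end{equation}
For a word $w=j_1\cdots j_k$ we write $z_w=z_{j_1}\cdots z_{j_k}$, and $\tilde\partial_w$ for the operator that removes the prefix $z_w$.

\paragraph{Algebras of rational matrices}
The \emph{order} of a nonzero series is the length of the shortest word occurring in it.

\begin{lemma}\label{lem:order}
Let $E\subseteq\cQ$ be a finite-dimensional space containing $1$, and let $E^k$ be the span of the products of $k$ elements of $E$. Every nonzero element of $E^k$ has order at most $Ck$.
\end{lemma}

\begin{proof}
Enlarge $E$ so that it is stable under the $\tilde\partial_j$, and put $C=(\dim E)^2$. The case $k=0$ is trivial. Let $a\in E^k$ have order $N\ge C$. Choose a word of length $N$ in the variables $z$ that occurs in $a$, and let $w_j$ be its prefix of length $j$. Some nontrivial linear combination $\Delta$ of $\tilde\partial_{w_0},\dots,\tilde\partial_{w_C}$ vanishes on $E$.

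By~\eqref{leibniz}, $\Delta(ev)\equiv(\Delta e)v$ modulo $E^{k-1}$ for $e\in E$ and $v\in E^{k-1}$. Hence $\Delta a\in E^{k-1}$. Since $\tilde\partial_{w_j}a$ has order exactly $N-j$, the series $\Delta a$ is nonzero and has order at least $N-C$. By induction, $N-C\le C(k-1)$.
\end{proof}

The following alternative is a matrix counterpart of the fact that commutative subalgebras of a free algebra involve only one variable~\cite{bergman}. For an algebra $\cA$ with given generators, $\cA_k$ denotes the span of the products of at most $k$ generators.

\begin{proposition}\label{prop:alternative}
Let $\cA$ be a finitely generated unital $\C$-subalgebra of $\cQ^{d\times d}$ that leaves no proper nonzero summand of $\cQ^d$ invariant. Then either $\dim\cA_k\ge e^{ck}$ for some $c>0$ and all large $k$, or
\begin{equation}\label{onevariable}
\cA=q_1\C[V]+\dots+q_m\C[V]
\end{equation}
for some $q_l\in\cA$ and some central $V\in\cA$ with $V(0)=0$.
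\end{proposition}

\begin{proof}
Let $N\in\cA$ be nonzero. The common kernel of the matrices $Na$, $a\in\cA$, is a proper invariant summand, so it is zero. This shows that $\cA$ is prime. The common left kernel of the matrices $aN$ is also zero, since its annihilator is a nonzero invariant summand. By Lemma~\ref{lem:kernel}, there are finitely many $a_i,a_j'\in\cA$ such that
\begin{equation}\label{corner}
a\mapsto(Na_i\,a\,a_j'N)_{i,j}\quad\text{is injective on $\cA$.}
\end{equation}

Now take $N\neq0$ of least inner rank $\nu$, and write $N=UW$ with $U\in\cQ^{d\times\nu}$ and $W\in\cQ^{\nu\times d}$. By Lemma~\ref{lem:kernel}, $U$ has zero kernel and $W$ has zero left kernel. The space $\cA'=W\cA U$ is closed under products. If $WaU\ne0$, then $NaN\ne0$, so $NaN$ has inner rank at least $\nu$. Thus every nonzero element of $\cA'$ is full, and $\cA'$ has no zero divisors.

Suppose that $a\cA'\cap b\cA'=0$ for some nonzero $a,b\in\cA'$. By induction on $k$, the $2^k$ products of length $k$ in $a$ and $b$ are linearly independent; this is Jategaonkar's argument~\cite{jat}. These products lie in $W\cA_{Ck}U$, so $\cA$ grows exponentially. We may therefore assume that any two nonzero elements of $\cA'$ have a nonzero common right multiple.

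We claim that the columns of any nonzero $a_1,\dots,a_j\in\cA'$ generate a module of the form $P\cQ^\nu$ with $P\in\cQ^{\nu\times\nu}$. Suppose that this holds for $a_1,\dots,a_j$, write $a_1=PP'$, and choose nonzero $c,c'\in\cA'$ with $a_1c=a_{j+1}c'$. The kernel of the $\nu\times2\nu$ matrix $[\,P\ \ a_{j+1}\,]$ contains the columns of
\[
\begin{bmatrix}P'c\\-c'\end{bmatrix}.
\]
If this kernel has a basis of $\kappa$ elements, then $c'$ factors through $\cQ^\kappa$, so $\kappa\ge\nu$. The column module of $[\,P\ \ a_{j+1}\,]$ is then generated by $2\nu-\kappa\le\nu$ elements, which proves the claim.

Put $\cW_0=W\cA_kU$. Given a nonzero subspace $\cW_j$, let $P_j\cQ^\nu$ be the module generated by its columns. The matrix $P_j$ divides a full matrix, so it is full. Each $a\in\cW_j$ is therefore uniquely of the form $P_j\hat a$. Define $\cW_{j+1}=\{a\in\cW_j:\hat a(0)=0\}$. This has codimension at most $\nu^2$ in $\cW_j$, and by induction the entries of $\cW_j$ lie in $\m^j$. Lemma~\ref{lem:order} shows that the chain reaches zero after $O(k)$ steps. Hence $\dim W\cA_kU=O(k)$, and~\eqref{corner} gives $\dim\cA_k=O(k)$.

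If $\cA$ is finite-dimensional, take $V=0$. Otherwise the Small--Warfield theorem gives~\eqref{onevariable} for some central $V$. Replacing $V$ by $p(V)$, where $p$ is the characteristic polynomial of $V(0)$, ensures that $V(0)=0$.
\end{proof}

\paragraph{Elimination by square roots}
Square roots enter through the following version of the sign function method~\cite{roberts}.

\begin{lemma}\label{lem:quadratic}
Let $P$ and $Q$ be square matrices over $\cS$ with $Q(0)=0$. Then $G=P+G^2Q$ has a solution with entries in $\cS$.
\end{lemma}

\begin{proof}
A solution over $\cR$ exists by $\m$-adic contraction. Replacing $(G,P,Q)$ by $(\eta G,\eta P,Q/\eta)$, we may assume that $G(0)=P(0)$ is as small as we please. Put
\[
\Pi=\begin{bmatrix}I&G\end{bmatrix},\qquad
L=\begin{bmatrix}0&-P\\ I&I\end{bmatrix},\qquad
N=\begin{bmatrix}I&0\\0&Q\end{bmatrix},\qquad
H=(N+L)(N-L)^{-1}.
\]
The equation says that $\Pi L=G\Pi N$, so $\Pi H=(I+G)(I-G)^{-1}\Pi$. The constant term of $H$ is close to $\diag(I,-I)$, and that of $(I+G)(I-G)^{-1}$ is close to $I$. Hence $\Sigma=H(H^2)^{-1/2}$ is a matrix over $\cS$ with $\Pi\Sigma=\Pi$, and $\Sigma_{22}(0)$ is close to $-I$. The second block column gives $G=\Sigma_{12}(I-\Sigma_{22})^{-1}$.
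\end{proof}

The next proposition is the central step. Nothing is assumed about the entries of $V$ or of the rows $p_l$, beyond $V(0)=0$.

\begin{proposition}\label{prop:elimination}
Let $V\in\cR^{d\times d}$ with $V(0)=0$, let $p_1,\dots,p_r\in\cR^{1\times d}$, and put $\cP=\sum_{l}\sum_{j\ge0}\cS\,p_lV^j$. Let $\cM\subseteq\cP$ be a $\C$-subspace such that
\begin{equation}\label{selfsimilar}
\cM\subseteq E+x_1\cM+\dots+x_g\cM
\end{equation}
for some finite-dimensional space $E\subseteq\cR^{1\times d}$. Then $\cM$ is contained in the left $\cS$-module generated by $E$.
\end{proposition}

\begin{proof}
By adding rows $p_l$, we may assume that $E\subseteq\cP$. We will embed $\cP$ in a product of copies of $\cS$, using a form of Weierstrass division.

\emph{Step 1: Relations.}
Let $t$ be a central variable and $p$ the matrix with rows $p_l$. For $\beta=\sum_j\beta_jt^j\in\cR[[t]]^{1\times r}$, put $\ev\beta=\sum_j\beta_j\,p\,V^j$. This converges because $V(0)=0$. Let $\cN$ be the kernel of $\ev$ on $\cS[t]^{1\times r}$.

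Setting $x=0$ maps $\cN$ onto a submodule $\cN_0$ of $\C[t]^{1\times r}$. For any $\Gamma\in GL_r(\C[t])$ we may replace $p$ by $\ev\Gamma$ without changing $\cP$. By the Smith normal form, we may thus assume that $\cN_0$ is spanned by the rows of
\[
\big[\,\diag(t^{a_1}u_1,\dots,t^{a_e}u_e)\ \ \ 0\,\big],\qquad u_l\in\C[t],\quad u_l(0)\ne0 .
\]
Choose $\Theta\in\cS[t]^{e\times r}$, with rows in $\cN$, that reduces to this matrix at $x=0$. If $e=0$, the next step is vacuous.

\emph{Step 2: Division.}
For a row $\beta\in\cR[[t]]^{1\times r}$, let $\tau(\beta)$ be the row of length $e$ whose $l$th entry is obtained from that of $\beta$ by dividing by $t^{a_l}$ and discarding negative powers. We claim that for each $\beta\in\cS[t]^{1\times r}$ the equation
\begin{equation}\label{division}
\tau(\kappa\Theta)=\tau(\beta)
\end{equation}
has exactly one solution $\kappa\in\cS[[t]]^{1\times e}$.

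If $\tau(\kappa\Theta)=0$, then the part of $\kappa$ of lowest degree in $x$ is annihilated by $\diag(u_l)$. This proves uniqueness.

For existence, multiply the first $e$ columns of $\Theta$ by $t^{-a_1},\dots,t^{-a_e}$, respectively, and call the resulting Laurent polynomial $\sum_jw_jt^j$. Then $w_0(0)$ is invertible, and $w_j(0)=0$ for $j<0$. Choose an integer $m$ greater than $\deg\tau(\beta)$ and greater than every $|j|$ with $w_j\neq0$. Group the coefficients of $\kappa$ into consecutive blocks $K_0,K_1,\dots$ of length $m$, and put $T_s=(w_{sm+j-i})_{0\le i,j<m}$. Equation~\eqref{division} becomes
\[
K_0T_0+K_1T_{-1}=y,\qquad K_{j-1}T_1+K_jT_0+K_{j+1}T_{-1}=0\quad(j\ge1),
\]
where $y$ is a row over $\cS$, $T_0(0)$ is invertible, and $T_{-1}(0)=0$. By Lemma~\ref{lem:quadratic}, there is a matrix $G$ over $\cS$ with $T_1+GT_0+G^2T_{-1}=0$. The matrix-geometric sequence (compare~\cite{neuts})
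\[
K_j=y\,(T_0+GT_{-1})^{-1}G^j
\]
solves the system, which proves the claim.

\emph{Step 3: The embedding.}
Put $\pi(\beta)=\beta-\kappa\Theta\in\cS[[t]]^{1\times r}$. The map $\pi$ is left $\cS$-linear, it satisfies $\ev\pi(\beta)=\ev\beta$, and it vanishes on $\C[t]^{1\times e}\Theta$.

Any $\beta\in\cN$ can be written as $c\Theta+\sum_ix_i\beta^{(i)}$ with $c\in\C[t]^{1\times e}$ and $\beta^{(i)}\in\cS[t]^{1\times r}$. Since $\sum_ix_i\ev\beta^{(i)}=0$, each $\beta^{(i)}$ lies in $\cN$. Thus $\pi(\cN)\subseteq\sum_ix_i\pi(\cN)$, and iterating gives $\pi(\cN)=0$. So $\pi$ induces a left $\cS$-linear map
\[
\sigma:\cP\to\cS[[t]]^{1\times r}\qquad\text{with}\qquad\ev\sigma(v)=v .
\]

\emph{Step 4: Conclusion.}
Let $v\in\cM$, and let $e_1,\dots,e_q$ be a basis of $E$. Iterate~\eqref{selfsimilar}, apply $\sigma$, and pass to the $\m$-adic limit. This gives
\[
\sigma(v)=\sum_l\gamma_l\,\sigma(e_l),\qquad\gamma_l\in\cR .
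\]
List the coefficients of $\sigma(v),\sigma(e_1),\dots,\sigma(e_q)$ as the rows of a matrix $\Omega$ over $\cS$, with infinitely many columns. Its columns lie in the kernel of the row $\gamma=(1,-\gamma_1,\dots,-\gamma_q)$ on $\cS^{q+1}$. By Lemma~\ref{lem:kernel}, this kernel is spanned by the first columns of some $\Lambda\in GL_{q+1}(\cS)$. Accordingly, write $\gamma\Lambda=(0,\eta)$.

The row $(0,\eta(0))\Lambda^{-1}$ has entries in $\cS$, annihilates $\Omega$, and has the same constant term as $\gamma$. Its first entry is therefore invertible, so $\sigma(v)\in\sum_l\cS\,\sigma(e_l)$. Applying $\ev$ gives $v\in\sum_l\cS e_l$.
\end{proof}

\paragraph{The derivative of the solution}
Define $D_ir=\sum_{u,v}r[ux_iv]\,u\otimes v$, an element of the completed tensor product $\cR\,\hat\otimes\,\cR$. This encodes the Fr\'echet derivative of $r$ in the variable $x_i$. Let $\tilde D_j$ be the corresponding operator for the variables $z$. Multiply tensors by the rule $(a\otimes b)(c\otimes d)=ac\otimes db$. The chain rule reads
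\[
\tilde D_jf=\sum_i(D_if)(\tilde D_jx_i).
\]
By the product rule and the rule for inverses, $\tilde D_j$ maps $\cQ$ into the algebraic tensor product $\cQ\otimes\cQ$. Regard these tensors as series in the left variables $z$ with coefficients in the opposite ring of $\cQ$. The matrix $(\tilde D_jx_i)$ has an invertible constant coefficient, because the linear part of $\Phi$ is invertible. We can thus solve for the $D_if$ and apply the Kleene--Sch\"utzenberger theorem. After transposing, we obtain rows $c_i\in\cQ^{1\times d}$, matrices $Y_j\in\cQ^{d\times d}$ and a column $b\in\cQ^d$ such that
\begin{equation}\label{realization}
D_if=\sum_w z_w\otimes c_iY^wb,\qquad\text{where } Y^{j_1\cdots j_k}=Y_{j_k}\cdots Y_{j_1}.
\end{equation}

We may assume that $f$ is not constant. Choose~\eqref{realization} with $d$ minimal. The common kernel of the rows $c_iY^w$ is an invariant summand. It must be zero, since otherwise we could pass to the quotient and reduce $d$. The same applies to the common left kernel of the columns $Y^wb$. By Lemma~\ref{lem:kernel}, there is an $\ell$ such that
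\begin{itemize}
\item the matrix $\mathcal O$ with rows $c_iY^w$, $|w|\le\ell$, has zero kernel on $\cQ^d$;
\item the matrix $\mathcal C$ with columns $Y^wb$, $|w|\le\ell$, has zero left kernel on $\cQ^{1\times d}$.
\end{itemize}

After a change of basis in $GL_d(\cQ)$, we may also assume that the $Y_j$ are block upper triangular, and that the $s$th diagonal blocks generate an algebra $\cA^{(s)}$ with no proper nonzero invariant summand. Let $\cA$ be the unital algebra generated by the $Y_j$, and let $\cM$ be the $\C$-span of all the rows $c_iY^w$.

\begin{lemma}\label{lem:state}
\leavevmode
\begin{enumerate}
\item[(a)] There is an integer $C$ such that $\dim\cA_k\le C\,h_f(Ck)$ for all $k\ge1$.
\item[(b)] $\cM$ satisfies~\eqref{selfsimilar} for some finite-dimensional $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta$ be a linear functional on $\cR$ that vanishes on some power of $\m$. Put
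\[
v_i(\theta)=\sum_w\theta(z_w)\,c_iY^w,\qquad F_i(\theta)=v_i(\theta)\,b=(\theta\otimes\mathrm{id})D_if .
\]
The rows $v_i(\theta)$ span $\cM$.

(a) The map $a\mapsto\mathcal Oa\mathcal C$ is injective. For $a\in\cA_k$, each entry of $\mathcal Oa\mathcal C$ lies, for some $i$, in the span of the series $c_iY^wb$ with $|w|\le k+2\ell$. This span consists of the $F_i(\theta)$ with $\theta$ vanishing on $\m^{k+2\ell+1}$. By Lemma~\ref{lem:order}, it is mapped injectively by truncation at degree $Ck$. Its dimension is therefore at most $h_f(Ck)$ for a suitable $C$.

(b) Expanding $D_if$ in the variables $z$ and in the variables $x$, respectively, gives
\[
v_i(\theta)Y^wb=F_i(\theta\tilde\partial_w),\qquad \partial_jF_i(\theta)=F_j(\theta\partial_i').
\]
Consequently,
\begin{equation}\label{commutator}
\partial_j\big(v_i(\theta)Y^wb\big)-v_j(\theta\partial_i')Y^wb
=F_j\big(\theta\,(\tilde\partial_w\partial_i'-\partial_i'\tilde\partial_w)\big).
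\end{equation}
Every element of $\m^{|w|+1}$ has the form $\sum_{|u|=|w|}\sum_l z_u\,r_{u,l}\,x_l$, and both $\tilde\partial_w\partial_i'$ and $\partial_i'\tilde\partial_w$ send it to $r_{w,i}$. Hence, for $|w|\le\ell$, the right side of~\eqref{commutator} lies in a finite-dimensional space independent of $\theta$. By~\eqref{leibniz}, the same is true of
\[
\big(\partial_jv_i(\theta)-v_j(\theta\partial_i')\big)\,\mathcal C .
\]
The row in parentheses has entries in $\cQ$ by~\eqref{Qstable}, and $\mathcal C$ is injective on such rows. Thus $\partial_j\cM\subseteq\cM+E_0$ with $E_0$ finite-dimensional. Since $v=v(0)+\sum_jx_j\partial_jv$, we may take $E=\C^{1\times d}+\sum_jx_jE_0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:solvable}}
The implications (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(iv) are immediate.

For (ii)$\Rightarrow$(iii), note that $h_r(k)$ is the largest tensor rank of $D_ir$ after both factors are reduced modulo $\m^{k+1}$. By the product rule, $h_{r+s}$ and $h_{rs}$ are at most $h_r+h_s$. Now let $M$ be a $d\times d$ matrix over $\cR$, and let $\chi$ be the characteristic polynomial of $M(0)$. The entries of $\chi(M)$ lie in $\m$. By Hermite interpolation, $\varphi(M)$ agrees modulo $\m^{2k+2}$ with $p(M)$ for a polynomial $p$ of degree less than $d(2k+2)$. The derivative of $p(M)$ is a sum of $\deg p$ terms, each obtained from $D_iM$ by multiplying on the left and right by polynomials in $M$. Hence every entry $r$ of $\varphi(M)$ satisfies
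\[
h_r(k)\le d(2k+2)\sum_{a,b}h_{M_{ab}}(k).
\]
Induction on the formula gives (iii).

Now assume (iv). Each $\cA^{(s)}$ is a quotient of $\cA$, so by Lemma~\ref{lem:state}(a) none grows exponentially. By Proposition~\ref{prop:alternative}, each has the form~\eqref{onevariable}, with a matrix $V_s$.

Let $\cM_s$ be the projection of $\cM$ onto the $s$th block of coordinates. It satisfies~\eqref{selfsimilar} by Lemma~\ref{lem:state}(b). We show by induction on $s$ that $\cM_s$ lies in a finitely generated left $\cS$-module. For $v\in\cM$ we have
\[
(vY_j)_s=v_s(Y_j)_{ss}+\sum_{r<s}v_r(Y_j)_{rs}.
\]
Hence $\cM_s$ lies in the span of $\mathcal L_s\cA^{(s)}$, where $\mathcal L_s$ is spanned by the rows $(c_i)_s$ and the spaces $\cM_r(Y_j)_{rs}$ with $r<s$. By the induction hypothesis, $\mathcal L_s$ lies in a finitely generated left $\cS$-module. By~\eqref{onevariable}, it follows that $\cM_s\subseteq\sum_{l,j}\cS\,p_lV_s^j$ for finitely many rows $p_l$. Proposition~\ref{prop:elimination} completes the induction.

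Finally, let $\cM_f\subseteq\cR$ be the span of $f$ and all its iterated left quotients in the variables $x$. Each such quotient is some $F_i(\theta)$, so $\cM_f\subseteq\C f+\cM b$. Thus $\cM_f$ lies in a finitely generated left $\cS$-module. It also satisfies $\cM_f\subseteq\C+\sum_ix_i\cM_f$. Proposition~\ref{prop:elimination}, with $d=1$, $V=0$ and $E=\C$, gives $\cM_f\subseteq\cS$. In particular, $f\in\cS$. \qed

\paragraph{Proof of Theorem~\ref{thm:cost}}
We begin with the upper bounds. The rational case is clear. In general, let $J$ be the linear part of $\Phi$. For small data, the map $Z\mapsto Z-J^{-1}(\Phi(Z)-A)$ is a contraction on a small ball, uniformly in $n$. This gives $T(\varepsilon)=O(\log(1/\varepsilon))$.

Let $f\in\cS$, and fix a formula for it. Replace each square root $M^{1/2}$ by the $k$th iterate $r_k(M)$ of a Zolotarev iteration~\eqref{newton}, with a fixed initial parameter. By~\cite[Sections~2 and~3]{gawlik}, the rational functions $r_k$ have no zeros or poles outside $(-\infty,0]$, and on each compact subset of $\C\setminus(-\infty,0]$ they converge to the square root with error $O(\gamma^{-2^k})$ for some $\gamma>1$. For small data, the resolvent of $M$ is uniformly bounded on a fixed contour around the spectrum of $M(0)$. So the same error bound holds for $r_k(M)$.

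The contour integral also shows that $r_k(M(0))^{-1}r_k(M)$ is within $1/2$ of the identity for all $k$ when $\rho$ is small. Block Gaussian elimination therefore inverts $r_k(M)$ with $O(1)$ operations on $n\times n$ blocks. The formula has a fixed number of steps, each Lipschitz near its base point uniformly in $n$. Hence $k=O(\log\log(1/\varepsilon))$ suffices.

The lower bounds rest on the following lemma, in which $\sigma_j$ denotes the $j$th largest singular value.

\begin{lemma}\label{lem:update}
Suppose that the constants in~\eqref{regular} are algebraic. Let $k\ge1$ and $h=h_f(k)\ge1$. There are tuples $A$ and $A'$ of real symmetric matrices, of norm at most $\rho$ and dimension at most $(g+1)^k$, that differ in one component by a matrix of rank one and satisfy
\[
\sigma_{\lceil h/2\rceil}\big(f(A')-f(A)\big)\ge e^{-Ck}.
\]
\end{lemma}

\begin{proof}
Choose $i$ and a nonzero $h\times h$ minor $\Delta_0$ of $(f[ux_iv])_{|u|,|v|\le k}$. We first bound $\Delta_0$ from below by Eisenstein's and Liouville's arguments.

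Introduce an unknown for $f$ and for each inverse in~\eqref{regular}, subtract constant terms, and solve for the linear part. This gives a polynomial system $y=P(x,y)$ over a number field, in which $P$ has no constant terms and its linear terms involve only $x$. For a suitable integer $q$, the substitution $x\to q^2x$, $y\to qy$ makes its coefficients integral. So $q^{2|w|}f[w]$ is an algebraic integer for every nonempty word $w$. The conjugate systems have convergent solutions, so all conjugates of $f[w]$ are bounded by $C^{|w|}$. A nonzero algebraic integer has norm of modulus at least one, and $h!\le(g+1)^{kh}$. It follows that
\[
|\Delta_0|\ge e^{-Ckh}.
\]

Take a space with orthonormal basis $e_u$ indexed by the words of length at most $k$, and let $e$ correspond to the empty word. Let $L_je_u=e_{x_ju}$ if $|u|<k$, and $L_je_u=0$ otherwise. Put $B_j=L_j+L_j^T$, so that $\|B_j\|_2\le2$. For $|u|\le k$, the vector $u(B)e$ equals $e_u$ plus terms indexed by shorter words. The derivative of $f$ at $\tau B$, in the direction $ee^T$ of the $i$th argument, is
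\[
K(\tau)=\sum_{u,v}f[ux_iv]\,\tau^{|u|+|v|}\,u(B)\,ee^T\,v(B).
\]
There are $0<\tau_0\le\min(1,\rho)$ and $C_0\ge1$, independent of $k$, such that $K$ is holomorphic and $\|K(\tau)\|_2\le C_0$ for $|\tau|\le\tau_0$.

The entry of $K(\tau)$ indexed by $u$ and the reversal of $v$ is $\tau^{|u|+|v|}(f[ux_iv]+O(\tau))$. So $K(\tau)$ has an $h\times h$ minor
\[
\Delta(\tau)=\tau^N(\Delta_0+O(\tau)),\qquad N\le2kh,\qquad|\Delta(\tau)|\le C_0^h .
\]
By Cauchy's estimate, the maximum of $|\Delta|$ on the circle $|\tau|=\tau_0/2$ is at least $e^{-Ckh}$. Apply the two-constants theorem in the disk $|\tau|<\tau_0$ slit along $[0,\tau_0/4]$. On that circle, the harmonic measure of the slit is bounded below by an absolute constant. Hence, with a larger $C$, there is a real $\tau\in[0,\tau_0/4]$ with $|\Delta(\tau)|\ge e^{-Ckh}$.

The product of the $h$ largest singular values of $K(\tau)$ is at least $|\Delta(\tau)|$, and each is at most $C_0$. Therefore $\sigma_{\lceil h/2\rceil}(K(\tau))\ge e^{-C_1k}$ for a constant $C_1$. Let $A=\tau B$, and obtain $A'$ by adding $\eta\,ee^T$ to $A_i$. Then $f(A')-f(A)=\eta K(\tau)+O(\eta^2)$ uniformly in $k$. It remains to take $\eta$ to be a small constant times $e^{-C_1k}$.
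\end{proof}

Run any program of length $s$ on the data $A\oplus A'$. Every matrix that it computes has the form $P\oplus P'$. The identities
\[
PQ-P'Q'=(P-P')Q+P'(Q-Q'),\qquad P^{-1}-P'^{-1}=-P^{-1}(P-P')P'^{-1}
\]
show that each operation at most doubles the largest value of $\rank(P-P')$. The same is clear for linear combinations and adjoints. So the two blocks of the output differ by a matrix of rank at most $2^s$. If the error is at most $\varepsilon$ and $2\varepsilon<e^{-Ck}$, then Lemma~\ref{lem:update} forces $2^s\ge h_f(k)/2$. Thus, for some $c>0$ and all small $\varepsilon$,
\begin{equation}\label{lower}
T(\varepsilon)\ge\log_2h_f\big(\lfloor c\log(1/\varepsilon)\rfloor\big)-1 .
\end{equation}

If $f\notin\cS$, then $h_f$ grows exponentially by Theorem~\ref{thm:solvable}, and~\eqref{lower} is of order $\log(1/\varepsilon)$. If $f$ is not rational, then $\cM_f$ is infinite-dimensional, and hence so is $\cA$. This gives $\dim\cA_k>k$, so $h_f$ grows at least linearly by Lemma~\ref{lem:state}(a). In that case~\eqref{lower} is at least of order $\log\log(1/\varepsilon)$. \qed

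\section{Practical Considerations}\label{sec:practical}

\subsection{A Scalar Test}

One can often show that $f\notin\cS$ without any noncommutative computation. For $\zeta,\zeta'\in\C^g$, let $H_i(\zeta,\zeta')$ be the value of $D_if$ when $z=\zeta$ in the left factor and $z=\zeta'$ in the right factor. To compute this rational function, linearize the equation, replace the factors to the left and right of each increment by their values at $\zeta$ and $\zeta'$, and solve the resulting scalar system.

\begin{proposition}\label{prop:test}
Suppose that the solution $f$ of a regular equation has a closed form, and let $\Pi$ be a linear subspace of $\C^g$. Consider the irreducible factors of the reduced denominator of $H_i(\cdot,\zeta')$ on $\Pi$, normalized to equal $1$ at the origin. As $\zeta'$ ranges over a small neighborhood of $0$, these polynomials lie in a fixed algebraic set of dimension at most one.
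\end{proposition}

\begin{proof}
By~\eqref{realization},
\[
H_i(\zeta,\zeta')=c_i(\zeta')\Big(I-\sum_j\zeta_jY_j(\zeta')\Big)^{-1}b(\zeta').
\]
So the denominator divides the product of the determinants of the diagonal blocks. Fix one block, and denote its generators again by $Y_j$. By the proof of Theorem~\ref{thm:solvable}, it has the form~\eqref{onevariable}, and we may take $q_1=I$.

Write $q_lY_j=\sum_m(N_j)_{lm}(V)\,q_m$, where the $N_j$ are matrices over $\C[t]$. Put $\chi(\zeta,t)=\det(I-\sum_j\zeta_jN_j(t))$. Multiplying by the adjugate shows that $\chi(\zeta,V)$ is a left multiple of $I-\sum_j\zeta_jY_j$ by a matrix that is polynomial in $\zeta$. Evaluate at $\zeta'$ and take determinants. We find that $\det(I-\sum_j\zeta_jY_j(\zeta'))$ divides the product of the $\chi(\zeta,\lambda)$ over the eigenvalues $\lambda$ of $V(\zeta')$.

Since $\chi(0,\lambda)=1$, the restriction of $\chi(\cdot,\lambda)$ to $\Pi$ has finitely many normalized divisors for each $\lambda$. As $\lambda$ ranges over $\C$, these form a constructible set of dimension at most one.
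\end{proof}

Thus a two-parameter family of irreducible factors rules out a closed form.

\subsection{Data Far from the Base Point}

The cost estimates are local, but the formulas have a global meaning.

\begin{proposition}
Suppose that all the unknowns $z_1,\dots,z_g$ of a regular equation lie in $\cS$, and fix a formula for them. For every $n$ there is a dense Zariski-open set of $n\times n$ data $A$ such that every solution of $\Phi(Z)=A$ is given by this formula, for some choice of the (possibly nonprincipal) square roots.
\end{proposition}

\begin{proof}
Near $A=0$, the entries of all the matrices in the formula are algebraic functions of the entries of $A$. They continue analytically along every path in some dense Zariski-open set $\Omega$, and the relations defining the inverses and square roots persist. The rational map $\Phi$ of $\C^{gn^2}$ is dominant. After shrinking $\Omega$, it is a finite covering over $\Omega$. The total space is Zariski open in $\C^{gn^2}$, hence connected. So every solution is reached by continuing the small one.
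\end{proof}

\section{Examples}\label{sec:examples}

The simplest use of Proposition~\ref{prop:test} concerns the generalized Lyapunov equation $AX+XA+NXN=C$, near $A=I$ and $N=X=C=0$. The derivative with respect to $C$ is $1/(a+a'+\nu\nu')$, where $(a,\nu)$ and $(a',\nu')$ are the left and right values of $(A,N)$. Its poles form a two-parameter family of lines in the $(a,\nu)$-plane. Hence there is no closed form, and $T(\varepsilon)=\Theta(\log(1/\varepsilon))$. Without the term $NXN$, the family has only one parameter, in agreement with the solution by the matrix sign function.

\subsection{Word Equations}

\paragraph{Proof of Theorem~\ref{thm:word}}
The equation is regular, with $z=(A-I,X-I)$ and $x=(A-I,B-I)$. The last two conditions are therefore equivalent by Theorems~\ref{thm:solvable} and~\ref{thm:cost}. A totally decomposable word gives an equation that is solvable by radicals~\cite[Lemma~1.3]{hlr}. Evaluating a solution by radicals in the uniquely divisible group $1+\m$ gives a closed form. It remains to show that a closed form forces $w$ to be totally decomposable.

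Write $w=A^{a_0}XA^{a_1}\cdots XA^{a_p}$ and $e_j=a_0+\dots+a_j$. The word polynomial of~\cite{hlr} is
\[
P_w(\xi,\alpha)=\sum_{j=0}^{p-1}\xi^j\alpha^{e_j}.
\]
If $(\xi,\alpha)$ and $(\xi',\alpha')$ are the left and right values of $(X,A)$, then the derivative of the solution with respect to $B$ is
\[
\frac{1}{(\xi')^{p-1}(\alpha')^{e_p}\,P_w(\xi/\xi',\alpha/\alpha')}.
\]
Let $F$ be an irreducible factor of $P_w$. If three of its exponent vectors were not collinear, then the ratios of the coefficients of $F(\xi/\xi',\alpha/\alpha')$ would determine $(\xi',\alpha')$ up to finitely many choices. We would have a two-parameter family, contrary to Proposition~\ref{prop:test}. So the exponents of every irreducible factor are collinear.

Group the factors by direction. Each direction is that of an edge of the Newton polygon of $P_w$, so it has a primitive vector $(k_j,l_j)$ with $k_j\ge1$ and $l_j\ge0$. We obtain
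\[
P_w=\alpha^{a_0}\prod_jQ_j(\xi^{k_j}\alpha^{l_j}),\qquad Q_j(0)=1,
\]
with distinct directions. The terms of $P_w$ on an edge of direction $(k_j,l_j)$ form a constant multiple of a monomial times $Q_j(\xi^{k_j}\alpha^{l_j})$. Hence all coefficients of $Q_j$ are $0$ or $1$. Setting $\alpha=1$ shows that $\{0,\dots,p-1\}$ is the direct sum of the sets $S_j$ of exponents of $Q_j(\xi^{k_j})$. Together with $\{0,p,2p,\dots\}$, these sets form a direct sum decomposition of the nonnegative integers.

De Bruijn~\cite{debruijn} classified such decompositions. There are integers $m_1,m_2,\ldots\ge2$ such that, with $G_i=m_1\cdots m_i$ and $G_0=1$, the summands arise by partitioning the family of progressions $\{0,G_{i-1},\dots,(m_i-1)G_{i-1}\}$ and adding within each class. The progressions that make up the $S_j$ are those with $G_{i-1}<p$, say $i\le q$. Consequently $G_q=p$ and
\begin{equation}\label{geometric}
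P_w=\alpha^{a_0}\prod_{i=1}^q\big(1+\mu_i+\dots+\mu_i^{m_i-1}\big),\qquad\mu_i=\xi^{G_{i-1}}\alpha^{n_i},
\end{equation}
for some integers $n_i\ge0$.

If $q=0$, then $w=A^{a_0}XA^{a_1}$. Otherwise put $G=G_{q-1}$. The last factor in~\eqref{geometric} shows that $e_{j+G}=e_j+n_q$ for $0\le j<p-G$. Therefore
\[
w=A^{a_0}(uA^{a_G})^{m_q-1}u\,A^{a_p},\qquad u=XA^{a_1}\cdots A^{a_{G-1}}X,
\]
and $P_u$ is the product of the first $q-1$ factors in~\eqref{geometric}. By induction on $q$, the word $w$ is totally decomposable. \qed

\medskip
For instance, $XAX^2AX=B$ has a closed form, whereas $X^2AX=B$ and $XAX^3AX=B$ do not.

\subsection{The Bures--Wasserstein Barycenter}

\paragraph{Proof of Theorem~\ref{thm:bw}}
With $T_i=X^{-1/2}(X^{1/2}A_iX^{1/2})^{1/2}X^{-1/2}$, equation~\eqref{bw} takes the rational form
\[
T_iXT_i=A_i,\qquad\sum_i\omega_iT_i=I .
\]
Eliminating $T_m$ gives a regular equation in $z=(T_1-I,\dots,T_{m-1}-I,X-I)$. By Theorem~\ref{thm:cost}, it suffices to exclude a closed form. Setting $A_3=\dots=A_m$ reduces this to the case $m=3$.

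Let $t_i$ and $s_i$ be the left and right values of $T_i$, so that $\sum\omega_it_i=\sum\omega_is_i=1$. Give $X$ the value $1$ on both sides. The linearized equations are
\[
\delta A_i=(t_i+s_i)\,\delta T_i+t_is_i\,\delta X,\qquad\sum_i\omega_i\,\delta T_i=0 .
\]
The derivative of $X$ with respect to $A_1$ is thus $\omega_1(t_2+s_2)(t_3+s_3)/N_s(t)$, where
\[
N_s(t)=\Big(1-\sum_i\frac{\omega_is_i^2}{t_i+s_i}\Big)\prod_i(t_i+s_i)
\]
is a cubic on the plane $\sum\omega_it_i=1$.

For $s=(1,1,1)$, put $u_i=\omega_i(t_i+1)$. The projective closure of this cubic is
\[
(u_1+u_2+u_3)(\omega_1^2u_2u_3+\omega_2^2u_1u_3+\omega_3^2u_1u_2)=2u_1u_2u_3 .
\]
It meets each coordinate line in three distinct points, so it is smooth there. A singular point off these lines would be a critical point of $(\sum u_i)(\sum\omega_i^2/u_i)$ with value $2$. At such a point $u_i=\pm c\,\omega_i$, so the value is $(\sum\pm\omega_i)^2\le1$, a contradiction. The cubic is therefore smooth. Hence $N_s$ is irreducible for all $s$ near $(1,1,1)$, and it is the reduced denominator.

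The asymptotes of the curve $N_s=0$ are the three lines $t_i=\omega_is_i^2-s_i$. They determine $s$ up to finitely many choices. The normalized polynomials $N_s$ thus form a two-parameter family, and Proposition~\ref{prop:test} excludes a closed form. \qed

\section{Conclusion}

For regular rational matrix equations with algebraic constants, three properties coincide: a dimension-independent cost of $o(\log(1/\varepsilon))$ matrix operations, a closed form in analytic matrix functions, and a formula in square roots of block matrices. Within this class, and near the base point, the Zolotarev iterations can solve every equation that any method based on matrix arithmetic solves faster than linearly.

Three questions remain open. First, we used independent right-hand sides to obtain the coordinates $z$, and we do not know whether Theorem~\ref{thm:solvable} holds for all noncommutative algebraic series. Second, the proof gives no useful bound on the block sizes in the formula, and it says nothing about rounding errors. Third, the lower bounds concern arithmetic with whole matrices in large dimension, and they do not address algorithms that build new matrices entry by entry.

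\end{document}
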